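# Critic Lag and the Learning of Mixed Nash Equilibria by Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a two-timescale actor-critic algorithm, without regularization or optimism, can converge to a mixed Nash equilibrium (NE) of a finite discounted general-sum stochastic game. We study the recursions behind the OFF-SGSP and ON-SGSP algorithms of Prasad, Prashanth and Bhatnagar, with each agent following its own Bellman error. The actor has step-size $b_n$ and weights this error by a power $\alpha$ of the action probability. The critic has step-size $c_n$.

We show that a fully mixed NE can be learned in some game if and only if $\sum_n b_n^2/c_n=\infty$. The usual step-size assumptions allow both cases, and both have the same limiting ordinary differential equation (ODE).

If the series converges, then in every $N$-player game, from almost every starting point, the iterates almost surely do not converge to any given compact null set of fully mixed policies. For the square-root actor in a generic game, only strict equilibria can then be learned. If the series diverges, the lag of the critic acts on a third timescale and produces local convergence to a mixed NE in an open set of games. With the exponent of ON-SGSP, it also solves matching pennies from bandit feedback.

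**Keywords:** General-sum stochastic games, mixed Nash equilibrium, actor-critic algorithms, two-timescale stochastic approximation, volume preservation.

## 1 Introduction

In a stochastic game (Shapley, 1953), several agents jointly steer a Markov chain, and each collects its own discounted reward. A stationary NE always exists (Fink, 1964), but it may require randomization. An algorithm meant for all games must therefore be able to settle on a mixed policy.

Prasad, Prashanth and Bhatnagar (2014), henceforth PPB, proposed two actor-critic algorithms for this setting. A critic estimates state values with step-size $c_n$. An actor, with a smaller step-size $b_n$, adjusts each action probability by a power of that probability times a Bellman error. Their analysis takes the standard route: since $b_n/c_n\to0$, the critic is replaced by the exact value function, and what remains is an ODE. Every admissible schedule gives the same ODE, which suggests the following question.

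> Do all admissible schedules learn the same equilibria? In particular, which of them can learn a mixed one?

The critic trails the true value by an amount of order $b_n/c_n$, and the actor multiplies this error by $b_n$. We show that the sum of these products decides the question. For example, let $c_n\propto n^{-0.6}$. Then $b_n\propto n^{-0.8}$ learns a fully mixed NE in an open set of games, whereas $b_n\propto n^{-0.81}$ does so in no game. The argument has four steps.

- **Step 1 (Invariant volume).** For every exponent $\alpha>0$ and every game, the limiting ODE preserves an explicit volume.
- **Step 2 (Summable lag).** If $\sum b_n^2/c_n<\infty$, then along runs that stay away from the boundary, the actual noisy algorithm distorts this volume by only a finite factor. This rules out convergence to null sets.
- **Step 3 (Non-summable lag).** When the policy space is a plane, the ODE conserves an energy. The energy of the iterates follows a scalar averaged equation whose clock is $\sum b_n^2/c_n$.
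- **Step 4 (Examples).** We give games in which this equation drives the energy to zero.

Step 2 assumes the model or a simulator. Steps 3 and 4 also cover on-policy sampling. Throughout, we change one sign factor in the actor of PPB, for the reason given in Remark 1.

**Map of the paper.** Section 2 discusses earlier work. Section 3 defines the algorithm and states the dichotomy. Section 4 derives the invariant volume. Sections 5 and 6 state the results for the two regimes, and Section 7 proves them. Section 8 contains the examples, and Section 9 concludes.

## 2 Related Work

**Volume preservation.** In normal-form games, volume preservation prevents mixed equilibria from being asymptotically stable under replicator dynamics (Eshel and Akin, 1983) and regularized learning (Flokas et al., 2020). The work closest to ours is Geng et al. (2026). They show that continuous-time softmax actor-critic with an exact critic preserves the weight $\det(I-\beta P_\pi)$ in log-ratio coordinates. They deduce that no fully mixed NE is asymptotically stable, and they use entropy regularization to obtain convergence.

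Their identity is the case $\alpha=1$ of our Proposition 1. Our theorems concern the discrete algorithm with a learned critic. They identify the schedules for which the obstruction survives, and show that it fails for all other schedules in our class.

**Non-convergence with noise.** Results in the tradition of Pemantle (1990) require a linearly unstable direction. The equilibria that matter here have none. Giannou et al. (2021) show that only strict equilibria are stochastically stable and attracting under regularized learning in normal-form games, where there is no critic. Giannou et al. (2022) prove local convergence of policy gradient to strict and second-order stationary equilibria of stochastic games.

**Two-timescale stochastic approximation.** The reduction to an ODE is due to Borkar (1997). The condition $\sum b_n^2/c_n<\infty$ is familiar as a hypothesis of convergence theorems, for instance in Doan (2020, Theorem 1) under strong monotonicity. In our setting, the same condition prevents convergence.

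**Higher-order learning.** Variable learning rates (Bowling and Veloso, 2002) and purpose-built auxiliary states (Shamma and Arslan, 2005; Toonsi and Shamma, 2023) can stabilize mixed equilibria. Here the auxiliary state is the ordinary critic, and its error tends to zero.

**Techniques.** We use invariant cones from smooth dynamics, perturbed test functions (Kushner and Yin, 2003), and the averaging integral of Pontryagin (1934) for perturbed planar Hamiltonian systems.

## 3 Formal Definitions

A game has $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i(x)$, transitions $p$, rewards $r^i$ and a discount factor $\beta\in(0,1)$.

**Notation.** A *block* is a pair $(i,x)$ of an agent and a state. The set $\Pi$ of stationary policies is a product of simplices, one per block, and we assume $d=\dim\Pi\ge1$. Its relative interior $\Pi^\circ$ consists of the *fully mixed* policies. A policy is *mixed* if it is not deterministic. We write $\|\cdot\|$ for the maximum norm.

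Let $P_\pi$ be the transition matrix and $R^i_\pi$ the reward vector under $\pi$. Put $A(\pi)=I-\beta P_\pi$, so that the value function is $v^i_\pi=A(\pi)^{-1}R^i_\pi$. The Bellman error is
$$g^i_{x,a}(v,\pi)=r^i(x,a,\pi^{-i})+\beta\sum_y p(y|x,a,\pi^{-i})\,v^i(y)-v^i(x).$$
A policy $\pi$ is an NE if and only if all $g^i_{x,a}(v_\pi,\pi)\le0$. An NE is *quasi-strict* if the inequality is strict for every unused action, and *strict* if it is also deterministic.

**Update rule.** Fix $\alpha>0$. In every block,
$$\textbf{Actor:}\quad \pi^i_{n+1}(x,\cdot)=\Gamma\big(\pi^i_n(x,\cdot)+b_n\,\pi^i_n(x,\cdot)^\alpha\,\hat g^i_n(x,\cdot)\big),\tag{1}$$
$$\textbf{Critic:}\quad v^i_{n+1}(x)=v^i_n(x)+c_n\sum_a\pi^i_n(x,a)\,\hat g^i_n(x,a).\tag{2}$$
Products and powers are coordinatewise. The map $\Gamma$ sets negative entries to zero and rescales to total mass one. If no entry is positive, it returns a fixed vertex. We consider two kinds of feedback.

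- **Simulated feedback.** Here $\hat g_n$ is $g(v_n,\pi_n)$ computed with $(\hat r_n,\hat p_n)$ in place of $(r,p)$. These samples are i.i.d. with mean $(r,p)$, the $\hat r_n$ are uniformly bounded, and each $\hat p_n$ is a transition kernel. This covers both a generative model and exact knowledge of the game.
- **On-policy feedback.** In each state $x$, a joint action is drawn from $\pi_n$ and a successor $y$ from $p$. Agent $i$ forms $\delta^i=r^i+\beta v^i_n(y)-v^i_n(x)$. It sets $\hat g^i_n(x,a)=\delta^i/\pi^i_n(x,a)$ for the action it played, and zero for the others.

OFF-SGSP corresponds to exact feedback with $\alpha=1/2$, and PPB also suggest larger exponents. The step of ON-SGSP corresponds to on-policy feedback with $\alpha=3/2$, since it moves only the played action, with weight $\sqrt\pi$.

**Remark 1 (The sign factor).** In place of $g$, PPB use $|g|$ times a smoothed sign of $-\partial f/\partial\pi^i(x,a)$, where $f$ is their aggregate objective. By their gradient formula, this is the sign of the *sum over all agents* of the Bellman errors caused by action $a$.

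Consider a prisoner's dilemma in which cooperating costs 1 and gives the other agent 3. If an agent cooperates with probability $q$ and the critic is exact, the sum is $2(1-q)$ for cooperation and $-2q$ for defection. The resulting ODE moves away from the only NE. (Their convergence proof was questioned earlier by Pérolat et al., 2018.) We therefore take the exact sign from the agent's own sub-problem in PPB, whose objective has derivative $-g$. This gives (1).

**Assumption 1.** The step-sizes satisfy $b_n>0$, $0<c_n\le\frac12$, $\sum b_n=\infty$ and $\sum c_n^2<\infty$. The ratio $\epsilon_n=b_n/c_n$ is non-increasing and tends to zero.

Apart from the cap on $c_n$ and the monotone ratio, this is the assumption of PPB. It is in force throughout. We write
$$\lambda_n=b_n^2/c_n=\epsilon_nb_n=\epsilon_n^2c_n .$$
A run may start at any index $m$. A later start simply means smaller step-sizes.

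**Definition 1 (Learnable policy).** A policy $\pi^*$ is *learnable* if, for some $m$, the starting points $(\pi_m,v_m)$ from which $\mathbb P(\pi_n\to\pi^*)>0$ form a set of positive Lebesgue measure.

This is a weak requirement, as it does not ask for stability.

**Theorem 1 (Dichotomy).** *Fix $\alpha$, $\beta$ and the step-sizes, and use simulated feedback. Some game has a learnable fully mixed NE if and only if $\sum_n b_n^2/c_n=\infty$. For $\alpha<1$, the same holds with "mixed quasi-strict" in place of "fully mixed".*

*Proof.* Necessity follows from Theorem 2, and sufficiency from Proposition 2. ∎

**Local form.** We identify a policy with its affine coordinates $\theta\in\mathbb R^d$ and write $e=v-v_\theta$ for the error of the critic. The ball $B_V=\{\|v\|\le V\}$ is invariant under (2) whenever $(1-\beta)V$ bounds the sampled rewards. We always take $V$ this large.

On a compact subset of $\Pi^\circ$ and for large $n$, the map $\Gamma$ only rescales. Hence
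$$\theta_{n+1}=\theta_n+b_nG_n+O(b_n^2),\qquad v_{n+1}=v_n+c_nH_n,\tag{3}$$
with $G_n$ and $H_n$ bounded. In a block with probability vector $q$, the increment $G_n$ is $F(q,\hat g_n)$, where
$$F(q,g)_a=q_a^\alpha g_a-q_a\sum_{a'}q_{a'}^\alpha g_{a'} .$$
Since $g$ is affine in $v$, the conditional means of $G_n$ and $H_n$ have the form
$$G(\theta,v)=\bar G(\theta)+C(\theta)e,\qquad H(\theta,v)=-A(\theta)e.\tag{4}$$
Here $\bar G$ and $C$ are smooth on $\Pi^\circ$, and $A$ acts on each agent's component. The limiting ODE is $\dot\theta=\bar G(\theta)$.

## 4 An Invariant Volume

**Basic idea.** An agent's policy affects its own Bellman errors through the value function. After multiplication by $\det A$, this self-interaction is skew-symmetric.

For $w\in(0,\infty)^k$, let $\mathfrak m(w)$ be the power mean of order $2-\alpha$, which is the geometric mean when $\alpha=2$. Define
$$\rho(w)=\mathfrak m(w)^{k(\alpha-1)-\alpha}\prod_aw_a^{-\alpha},\qquad \varrho(\pi)=\det A(\pi)\prod_{(i,x)}\rho\big(\pi^i(x,\cdot)\big).$$
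The function $\varrho$ is smooth and positive on $\Pi^\circ$.

**Proposition 1.** *In every game and for every $\alpha>0$, $\operatorname{div}(\varrho\,\bar G)=0$ on $\Pi^\circ$.*

*Proof.* We show that each block contributes zero. Fix a block $(i,x)$ with probability vector $q$, and freeze the others. Let $r_a=r^i(x,a,\pi^{-i})$, and let $\ell_a$ be the row vector $\mathbf 1_x-\beta p(\cdot|x,a,\pi^{-i})$. By the Schur complement formula,
$$\det A\cdot g^i_{x,a}(v_\pi,\pi)=\det\begin{pmatrix}A&R^i_\pi\\ \ell_a&r_a\end{pmatrix}.$$
Row $x$ of this matrix is $\sum_{a'}q_{a'}(\ell_{a'},r_{a'})$, and no other row depends on $q$. So the determinant equals $(Mq)_a$ for a matrix $M$ independent of $q$. Exchanging row $x$ with the last row shows that $M^\top=-M$. As $F$ is linear in $g$, it remains to prove that $\operatorname{div}_q\big(\rho(q)F(q,Mq)\big)=0$.

Consider the field $Y_a(w)=w_a^\alpha(Mw)_a$ on the positive orthant. It preserves the density $\prod_aw_a^{-\alpha}$, because $M_{aa}=0$. It conserves $\mathfrak m$, because $\nabla\mathfrak m\cdot Y$ is a multiple of $w^\top Mw=0$. Hence it preserves $\rho(w)\,dw$.

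Write $w=\zeta q$ with $\zeta=\sum_aw_a$. Since $\rho$ is homogeneous of degree $-k-\alpha$, the measure becomes $\zeta^{-1-\alpha}\rho(q)\,d\zeta\,dq$. The field becomes
$$\dot\zeta=\zeta^{1+\alpha}\sum_aY_a(q),\qquad \dot q=\zeta^\alpha F(q,Mq).$$
The density times $\dot\zeta$ does not depend on $\zeta$. So the $q$-part of the divergence vanishes on its own. ∎

## 5 Summable Lag: Mixed Equilibria Are Not Learned

**Basic idea.** Closeness of the iterates to the ODE is not enough to transfer Proposition 1, since a summable perturbation can collapse an open set to a point. We instead control the derivative of $\theta_n$ with respect to the starting policy.

**Main result.**

**Theorem 2.** *Consider any game with simulated feedback, and suppose $\sum\lambda_n<\infty$.*

*(a) Let $Z\subset\Pi^\circ$ be compact and Lebesgue-null. For every starting index and almost every starting point, $\mathbb P(\operatorname{dist}(\pi_n,Z)\to0)=0$.*

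*(b) If $\alpha<1$, no mixed quasi-strict NE is learnable.*

*Proof.* See Section 7.1. ∎

Part (a) requires no lower bound on the noise and no condition on eigenvalues. The set $Z$ may be a point, a cycle or a continuum of equilibria.

Doraszelski and Escobar (2010) prove that, for given transitions and discounting and for almost every reward function, the stationary equilibria are finite in number and quasi-strict. Since $\|\pi_{n+1}-\pi_n\|\to0$, a run that approaches a finite set converges to one of its points. Part (b) therefore gives the following.

**Corollary 1.** *Let $\alpha<1$ and $\sum\lambda_n<\infty$, with simulated feedback. For almost every reward function and almost every starting point, almost surely, either $\pi_n$ converges to a strict NE or its distance to the set of NE does not tend to zero.*

## 6 Non-Summable Lag: A Third Timescale

**Basic idea.** In the plane, an invariant volume gives a conserved energy. The lag of the critic changes this energy by order $\lambda_n$ per step, and we average the change over the cycles of the ODE.

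Let $d=2$. Let $\theta^*$ be a fully mixed NE such that $J=D\bar G(\theta^*)$ has positive determinant. By Proposition 1 and the convexity of $\Pi^\circ$, there is a smooth function $\mathcal E$ with
$$\varrho\,\bar G=\pm(\partial_2\mathcal E,-\partial_1\mathcal E).$$
Its Hessian at $\theta^*$ has determinant $\varrho^2\det J>0$. We choose the sign and the additive constant so that $\theta^*$ is a nondegenerate minimum with value $0$.

A *centre disc* is a closed topological disc $U\subset\Pi^\circ$ around $\theta^*$ on whose boundary $\mathcal E$ equals a constant $\bar h$, and in which $\theta^*$ is the only critical point of $\mathcal E$. Small centre discs always exist. For $0<h\le\bar h$, the set $U\cap\{\mathcal E=h\}$ is a periodic orbit of the ODE. Define
$$L(\theta)=C(\theta)A(\theta)^{-1}Dv_\theta,\qquad \phi=\nabla\mathcal E\cdot L\bar G,$$
and let $\mathcal M(h)$ be the time average of $\phi$ over the orbit at level $h$.

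**Main result.**

**Theorem 3.** *Use either kind of feedback. Let $\mathcal K$ be a compact subset of the interior of a centre disc $U$, and start at index $m$ in $\mathcal K\times B_V$. The limits below are uniform in the starting point.*

*(a) If $\sum\lambda_n=\infty$ and $\mathcal M>0$ on $(0,\bar h]$, then $\mathbb P(\theta_n\to\theta^*)\to1$ as $m\to\infty$.*

*(b) If $\sum\lambda_n<\infty$ and $\theta^*\notin\mathcal K$, then $\mathbb P(\theta_n\to\theta^*)\to0$ as $m\to\infty$.*

*(c) If $\operatorname{tr}(L(\theta^*)J)>0$, then $\mathcal M>0$ on $(0,\bar h]$ for every small enough centre disc.*

*Proof.* See Section 7.2. ∎

With exact feedback the recursion is deterministic. Part (a) then gives convergence from every point of $\mathcal K\times B_V$ once $m$ is large.

## 7 Proofs of the Main Results

The symbol $\xi_n$ denotes a uniformly bounded martingale difference, which may change from line to line. Constants do not depend on the starting index or the starting point.

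Call a non-negative, non-increasing random sequence $(\eta_j)_{j\ge m}$ *negligible* if
$$\mathbb E\,\eta_j^2=O\Big(\epsilon_j^2+\sum_{n\ge j}c_n^2\Big).$$
Such a sequence tends to zero almost surely. Its first term $\eta_m$ tends to zero in probability as the starting index grows. By Doob's inequality, $\sup_{j\le j'\le l}\|\sum_{n=j'}^{l}c_n\xi_n\|$ is negligible, and so is the same expression with $b_n$ in place of $c_n$.

We first record a form of the standard tracking estimate.

**Lemma 1.** *Let $T$ be a stopping time such that $\|\pi_{n+1}-\pi_n\|=O(b_n)$ for $n<T$. There is a negligible sequence such that, for $m\le j\le n\le T$,*
$$\|e_n\|\le\eta_j+O(1)\prod_{k=j}^{n-1}\big(1-(1-\beta)c_k\big).$$

*Proof.* The map $\pi\mapsto v_\pi$ is Lipschitz on $\Pi$, so
$$e_{n+1}=(I-c_nA(\pi_n))e_n+c_n\xi_n+O(b_n).$$
Put $\Sigma_n=\sum_{n\le k<T}c_k\xi_k$. Then
$$e_{n+1}+\Sigma_{n+1}=(I-c_nA(\pi_n))(e_n+\Sigma_n)+c_n\,O(\|\Sigma_n\|+\epsilon_n).$$
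Now iterate from $j$, using $\|I-c_nA\|\le1-(1-\beta)c_n$. ∎

With simulated feedback we may take $T=\infty$, so $e_n\to0$ almost surely.

### 7.1 Proof of Theorem 2

Fix $V$ and a compact convex neighbourhood $\mathcal K\subset\Pi^\circ$ of $Z$. Given the sample, $G_n$ and $H_n$ are smooth functions of $(\theta,v)$. The bounds in (3) also hold for first derivatives on $\mathcal K\times B_V$. Since $\hat p_n$ is a transition kernel,
$$\|I+c_n\partial_vH_n\|\le1-(1-\beta)c_n .$$
In Steps 1 and 2, the starting index $m$ is large, $v_m\in B_V$ is fixed, and $T$ is the first exit time from $\mathcal K$.

#### Step 1: Distinct starting policies do not merge

**Lemma 2.** *Fix the samples. The map $\theta_m\mapsto\theta_n$ is injective on the set where $T\ge n$. On this set, $X_n=\partial\theta_n/\partial\theta_m$ is invertible and $\Phi_n=(\partial v_n/\partial\theta_m)X_n^{-1}$ is bounded by a constant.*

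*Proof.* Let $\Delta$ denote the difference between two runs. For a constant $K$, while both are in $\mathcal K$,
$$\|\Delta\theta_{n+1}\|\ge\|\Delta\theta_n\|-Kb_n\big(\|\Delta\theta_n\|+\|\Delta v_n\|\big),$$
$$\|\Delta v_{n+1}\|\le\big(1-(1-\beta)c_n\big)\|\Delta v_n\|+Kc_n\|\Delta\theta_n\|.$$
Put $\kappa=2K/(1-\beta)$, and take $m$ so large that $K(1+\kappa)\epsilon_m\le(1-\beta)/2$. If $\|\Delta v_n\|\le\kappa\|\Delta\theta_n\|$, then
$$\|\Delta v_{n+1}\|\le\kappa\Big(1-\tfrac{1-\beta}{2}c_n\Big)\|\Delta\theta_n\|\le\kappa\|\Delta\theta_{n+1}\|.$$
The hypothesis holds at $n=m$, because $\Delta v_m=0$. By induction it persists, and $\Delta\theta_n\ne0$ whenever $\Delta\theta_m\neq0$. The same inequalities hold for tangent vectors. Hence $X_n$ is invertible and $\|\Phi_n\|\le\kappa$. ∎

#### Step 2: The Jacobian does not collapse

**Lemma 3.** *For every starting point, $\inf_n\det X_n>0$ almost surely on $\{T=\infty\}$.*

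*Proof.* Differentiating (3) and using Lemma 2 gives, for $n<T$,
$$X_{n+1}X_n^{-1}=I+b_n\big[\partial_\theta G_n+\partial_vG_n\,\Phi_n\big]+O(b_n^2),$$
$$\Phi_{n+1}=\Phi_n+c_n\big[\partial_\theta H_n+\partial_vH_n\,\Phi_n\big]+O(b_n).$$
In particular $\det X_n>0$, as $m$ is large. Let $e'_n=\Phi_n-Dv_{\theta_n}$. The law of the sample does not depend on the iterates. By (4), the conditional means of the two brackets are therefore
$$D\bar G+(DC)e_n+Ce'_n\qquad\text{and}\qquad-(DA)e_n-Ae'_n .$$
Here $(DA)e$ is the matrix with columns $(\partial A/\partial\theta_k)e$, and likewise for $C$.

Thus the bounded sequence $u_n=(e_n,e'_n)$ satisfies
$$u_{n+1}=u_n-c_n\mathcal B(\theta_n)u_n+c_n\xi_n+O(b_n),\tag{5}$$
where $\mathcal B(e,e')=(Ae,\ (DA)e+Ae')$. This operator is block triangular with invertible diagonal blocks, so it has a smooth inverse.

Put $W_n=\log\big(\varrho(\theta_n)\det X_n\big)$. Expanding both logarithms gives
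$$W_{n+1}-W_n=b_n\big[\operatorname{div}\bar G+\nabla\log\varrho\cdot\bar G\big](\theta_n)+b_n\ell(\theta_n)u_n+b_n\xi_n+O(b_n^2),$$
where $\ell$ is the smooth linear functional
$$\ell(e,e')=\operatorname{tr}\big((DC)e+Ce'\big)+\nabla\log\varrho\cdot Ce.$$
The bracket vanishes by Proposition 1.

To remove the term in $u_n$, set $W'_n=\epsilon_n\ell(\theta_n)\mathcal B(\theta_n)^{-1}u_n$. By (5) and $\|\theta_{n+1}-\theta_n\|=O(b_n)$,
$$W'_{n+1}-W'_n=-b_n\ell(\theta_n)u_n+b_n\xi_n+O(\lambda_n+\epsilon_n-\epsilon_{n+1}).$$
So $W_n+W'_n$ has increments $b_n\xi_n+O(\lambda_n+\epsilon_n-\epsilon_{n+1})$. The martingale part, stopped at $T$, converges because $\sum b_n^2<\infty$. The remainder is summable by hypothesis.

Since $W'_n\to0$, the sequence $W_n$ has a finite limit almost surely on $\{T=\infty\}$. Finally, $\varrho$ is bounded on $\mathcal K$. ∎

#### Step 3: The early iterations preserve null sets

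Early steps may be large and may hit the boundary. Call a subset of $\Pi\times\mathbb R^{N|\mathcal S|}$ *thin* if, for every open face $\mathcal F$ of $\Pi$ (vertices included), it meets $\mathcal F\times\mathbb R^{N|\mathcal S|}$ in a null set of that manifold.

**Lemma 4.** *For every $n$ and every sample, the preimage of a thin set under one iteration of (1)–(2) is thin.*

*Proof.* Fix an open face $\mathcal F$ and discard the actions that it does not use. In each block, let $w$ be the argument of $\Gamma$, and introduce a scale factor $\zeta>0$. Let $v^+$ be the updated critic, and consider
$$\Xi:(\zeta,\pi,v)\mapsto(\zeta w,v^+).$$
This is a real-analytic map between spaces of equal dimension, and its domain is connected. One iteration equals $(\Gamma\times\mathrm{id})\circ\Xi$, whatever the scale factors.

On each open orthant, $\Gamma$ is a submersion onto an open face. So $\Gamma\times\mathrm{id}$ pulls thin sets back to null sets. It now suffices to show that $\det D\Xi$ is not identically zero. It is then non-zero almost everywhere, so $\Xi$ pulls null sets back to null sets, and Fubini's theorem removes $\zeta$.

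Take $v$ to be a large negative constant vector, so that all entries of $\hat g_n$ exceed $1$. In each block, single out an action $1$. Use the coordinates $(\log\zeta,\log q_a,v)$ in the source and $(\log(\zeta w_1),\log(w_a/w_1),v^+)$ in the target, where $a\neq1$.

Let all $q_a$ with $a\ne1$ tend to zero. The derivatives of $q_1$, $\hat g_n$ and $v^+$ with respect to $\log q_a$ tend to zero. Since $w_a=q_a+b_nq_a^\alpha\hat g_a$, we have $\partial\log w_a/\partial\log q_a\to\min(\alpha,1)$, while $\partial\log w_a/\partial\hat g_a$ stays bounded. Therefore
$$\det D\Xi\to\min(\alpha,1)^{\dim\mathcal F}\,\det\big((1-c_n)I+c_n\beta\hat P\big)^N,$$
where $\hat P$ is a stochastic matrix. This limit is non-zero because $c_n\le\frac12$. ∎

#### Step 4: Conclusion

*Proof of Theorem 2(a).* Fix a large $m$. By Fubini's theorem, for almost every sample sequence and almost every $v_m\in B_V$, the conclusion of Lemma 3 holds for almost every $\theta_m$. Fix such samples and such a $v_m$.

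Let $E$ be the set of $\theta_m$ for which $T=\infty$ and $\operatorname{dist}(\theta_n,Z)\to0$. Suppose $E$ has positive volume. By Egorov's theorem and Lemma 3, there are $E'\subset E$ of positive volume and $\delta>0$ such that, on $E'$, the convergence is uniform and $\det X_n\ge\delta$ for all $n$.

By Lemma 2 and the change of variables formula, the image of $E'$ at time $n$ has volume at least $\delta\operatorname{vol}(E')$. But these images lie in shrinking neighbourhoods of the compact null set $Z$. This contradiction shows that $E$ is null.

Thus, for almost every sample sequence, the pairs $(\theta_m,v_m)\in\mathcal K\times B_V$ whose runs stay in $\mathcal K$ and approach $Z$ form a thin set. By Lemma 4, its preimage at any earlier starting index is thin. Every run that approaches $Z$ stays in $\mathcal K$ from some index on. Taking the union over integers $m$ and $V$, and applying Fubini's theorem again, proves (a). ∎

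*Proof of Theorem 2(b).* Let $\pi^*$ be a mixed quasi-strict NE, and work on the event $\pi_n\to\pi^*$. Let $z_n$ be the probability of an action unused by $\pi^*$, and let $g^*<0$ be its Bellman error at $\pi^*$.

For large $n$, the value $z_n=0$ is absorbing. Suppose that $z_n>0$ for all large $n$. The normalizing factor in $\Gamma$ is $1+O(b_n)$, and $z\mapsto z^{1-\alpha}$ is concave. Using also $z_n\to0$ and $e_n\to0$, we get
$$z_{n+1}^{1-\alpha}\le\big(z_n^{1-\alpha}+(1-\alpha)b_n\hat g_n\big)\big(1+O(b_n)\big)=z_n^{1-\alpha}+(1-\alpha)b_n\big(g^*+\xi_n+o(1)\big).$$
Since $\sum b_n=\infty$ and $\sum b_n\xi_n$ converges almost surely, this forces $z_n^{1-\alpha}\to-\infty$, which is impossible.

So the run eventually lies in the open face containing $\pi^*$. There it follows (1)–(2) for the game restricted to the support of $\pi^*$. This face has positive dimension, so $\{\pi^*\}$ is null in it. The proof of (a), applied to the restricted game, again gives a thin set at each large $m$. Lemma 4, applied to the original game, pulls these sets back to the starting index. ∎

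### 7.2 Proof of Theorem 3

Now let $T$ be the first exit time from $U$, and put $h_n=\mathcal E(\theta_n)$. Take $m$ so large that a step leaving $U$ lands in a fixed, slightly larger centre disc. Then $h_T>\bar h$ whenever $T<\infty$.

#### Step 1: The averaged equation for the energy

**Lemma 5.** *For each $\underline h\in(0,\bar h)$, there is a negligible sequence with the following property. If $j\le l$ are integers in $[m,T]$ and $h_n\ge\underline h$ for $j\le n<l$, then*
$$\Big|h_l-h_j+\sum_{n=j}^{l-1}\lambda_n\mathcal M(h_n)\Big|\le\eta_j\Big(1+\sum_{n=j}^{l-1}\lambda_n\Big).\tag{6}$$

*Proof.* Let $\varphi_\tau$ be the flow of $\bar G$, and let $\Theta$ be the period of the orbit through $\theta$. The function
$$\chi(\theta)=\frac1\Theta\int_0^\Theta\tau\,\big(\phi-\mathcal M\circ\mathcal E\big)(\varphi_\tau\theta)\,d\tau$$
is smooth away from $\theta^*$. Integration by parts gives $\nabla\chi\cdot\bar G=\phi-\mathcal M\circ\mathcal E$. Multiply $\chi$ by a smooth cut-off that vanishes near $\theta^*$ and equals one where $\mathcal E\ge\underline h/2$.

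Put $k=\nabla\mathcal E^\top CA^{-1}$. Write $\approx$ for equality up to
$$b_n\xi_n+O\big(\lambda_n\|e_n\|+b_n^2+\epsilon_n-\epsilon_{n+1}\big).$$
By (3) and (4), for $n<T$,
$$e_{n+1}-e_n=-c_nAe_n-b_n\,Dv_\theta\,\bar G+c_n\xi_n+O(b_n\|e_n\|+b_n^2).$$
Using $\nabla\mathcal E\cdot\bar G=0$ and $k\,Dv_\theta\,\bar G=\phi$, we obtain
$$\begin{aligned}
h_{n+1}-h_n&\approx b_n\nabla\mathcal E\cdot Ce_n,\\
\epsilon_{n+1}k(\theta_{n+1})e_{n+1}-\epsilon_nk(\theta_n)e_n&\approx-b_n\nabla\mathcal E\cdot Ce_n-\lambda_n\phi,\\
\epsilon_{n+1}\chi(\theta_{n+1})-\epsilon_n\chi(\theta_n)&\approx\lambda_n\nabla\chi\cdot\bar G,
\end{aligned}$$
with the right-hand sides evaluated at $\theta_n$. In the second line, the change in $k$ contributes $O(\epsilon_nb_n\|e_{n+1}\|)=O(\lambda_n\|e_n\|+b_n^2)$.

When $h_n\ge\underline h$, the three right-hand sides add up to $-\lambda_n\mathcal M(h_n)$. Sum over $j\le n<l$. The boundary terms involving $k$ and $\chi$ are $O(\epsilon_j)$, as is $\sum(b_n^2+\epsilon_n-\epsilon_{n+1})$. The martingale sums are bounded by a negligible sequence. Finally, Lemma 1 and $\lambda_n\le\epsilon_j^2c_n$ give
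$$\sum_{n=j}^{l-1}\lambda_n\|e_n\|\le\eta_j\sum_{n=j}^{l-1}\lambda_n+O(\epsilon_j^2).$$
Together these bounds yield (6). ∎

#### Step 2: Conclusion

*Proof of Theorem 3(a).* Choose $\underline h$ strictly between $\max_{\mathcal K}\mathcal E$ and $\bar h$. Put $\delta=(\bar h-\underline h)/3$ and $\mathcal M_0=\min_{[\underline h,\bar h]}\mathcal M>0$. For large $m$, one step changes $\mathcal E$ by less than $\delta$.

The event $\eta_m<\min(\delta,\mathcal M_0)$ has probability tending to one. Suppose that it occurs and that $T<\infty$. Let $j-1$ be the last index before $T$ at which the energy is below $\underline h$. Then (6) gives
$$h_T\le h_j+\eta_j\le\underline h+2\delta<\bar h,$$
a contradiction. Hence $\mathbb P(T=\infty)\to1$.

On $\{T=\infty\}$, apply Lemma 5 to every rational $\underline h\in(0,\bar h)$, with the corresponding $\mathcal M_0$. Almost surely, $\eta_j\le\mathcal M_0/2$ for large $j$. As long as the energy stays at or above $\underline h$ from such an index $j$,
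$$h_l\le h_j+\eta_j-\tfrac12\mathcal M_0\sum_{n=j}^{l-1}\lambda_n .$$
Since $\sum\lambda_n=\infty$, every such stay ends. Each later stay begins at level $\underline h+o(1)$ and rises by $o(1)$. So $\limsup h_n\le\underline h$ for every $\underline h$, which means $\theta_n\to\theta^*$. ∎

*Proof of Theorem 3(b).* Take $\underline h=\frac12\min_{\mathcal K}\mathcal E>0$. Up to and including the first exit of the energy from $[\underline h,\bar h]$, inequality (6) gives
$$|h_l-h_m|\le\eta_m+\big(\eta_m+\sup|\mathcal M|\big)\sum_{n\ge m}\lambda_n .$$
The right-hand side tends to zero in probability. So, with probability tending to one, there is no exit. ∎

*Proof of Theorem 3(c).* In Euclidean norm, $|\nabla\mathcal E|=\varrho|\bar G|$, and $\nabla\mathcal E$ is an outward normal to each orbit. The divergence theorem gives
$$\oint\phi\,d\tau=\int_{U\cap\{\mathcal E\le h\}}\operatorname{div}(\varrho L\bar G)\,d\theta .$$
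Since $\bar G(\theta^*)=0$, the integrand equals $\varrho\operatorname{tr}(LJ)>0$ at $\theta^*$. It is therefore positive nearby. ∎

## 8 Examples

In both games, two agents choose actions $a^1,a^2\in\{\pm1\}$ in one state. We use the mean actions $\theta=(s,t)$ as coordinates. With $q=(1+s)/2$ and $\bar q=1-q$, the drift of $s$ is
$$G_1=2\big(q^\alpha\bar q\,g^1_+-q\,\bar q^\alpha g^1_-\big),\tag{7}$$
and similarly for $t$.

### 8.1 A Two-State Game

In state $0$, the rewards are $r^1=(a^1-1)a^2$ and $r^2=-a^1a^2$, and the next state is $0$ with probability $\frac12+\frac14a^1$. In state $1$, each agent has a single action, rewards are zero, and the next state is uniform.

**Proposition 2.** *Let $\alpha>0$ and $\sum\lambda_n=\infty$. Every game whose rewards and transitions are close enough to these has a unique stationary NE, which is fully mixed. Theorem 3(a) applies on a small centre disc around it. In particular, it is learnable under either kind of feedback.*

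*Proof.* Put $\sigma=\beta/4$ and $u=v^1(0)-v^1(1)$. In state $0$,
$$\tfrac12(g^1_+-g^1_-)=t+\sigma u,\qquad\tfrac12(g^2_+-g^2_-)=-s .$$
Subtracting agent 1's two Bellman equations gives the exact value $u_\theta=(s-1)t/(1-\sigma s)$. Hence $t+\sigma u_\theta=(1-\sigma)t/(1-\sigma s)$. So agent 1 strictly prefers the sign of $t$ when $t\ne0$, and agent 2 strictly prefers the sign of $-s$ when $s\neq0$. The only NE is $(0,0)$.

Let $\gamma=2^{1-\alpha}$. At the origin, (7) gives
$$Ce=\big(\gamma\sigma(e^1(0)-e^1(1)),\ 0\big).$$
All entries of $P_\pi$ equal $\frac12$ there, so $(1,-1)A^{-1}=(1,-1)$. Also $Du_\theta=(0,-1)$. Consequently
$$J=\gamma\begin{pmatrix}0&1-\sigma\\-1&0\end{pmatrix},\qquad L=\gamma\sigma\begin{pmatrix}0&-1\\0&0\end{pmatrix}.$$
Thus $\det J>0$ and $\operatorname{tr}(LJ)=\gamma^2\sigma>0$, and Theorem 3(c) applies.

Under a small perturbation of the game, the implicit function theorem gives a unique zero of $\bar G$ near the origin, and both inequalities persist there. At an interior zero of $\bar G$, the Bellman errors in each block are proportional to $q_a^{1-\alpha}$ and have $q$-mean zero, so they vanish. This zero is therefore an NE. By upper hemicontinuity of the equilibrium correspondence, there are no others. ∎

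### 8.2 Matching Pennies

There is now a single state, with $r^1=-r^2=a^1a^2$. Up to an affine change of payoffs, this is the subgame that carries the mixed NE in the first experiment of PPB. The critic is merely a baseline here, but for $\alpha\neq1$ a baseline does not cancel from (7).

**Proposition 3.** *Let $\alpha>1$, with either kind of feedback. Fix any fully mixed starting policy other than the NE, and any starting critic. As the starting index tends to infinity, the probability of convergence to the NE tends to $1$ if $\sum b_n^2/c_n=\infty$, and to $0$ otherwise.*

*Proof.* Define
$$\mu(s)=4(q^\alpha\bar q^2+q^2\bar q^\alpha),\qquad\nu(s)=2(q^\alpha\bar q-q\bar q^\alpha).$$
We have $v^1_\theta=-v^2_\theta=st/(1-\beta)$ and $g^1_\pm=(\pm1-s)t-(1-\beta)e^1$. By (7),
$$G_1=\mu(s)t-(1-\beta)\nu(s)e^1,\qquad G_2=-\mu(t)s-(1-\beta)\nu(t)e^2 .$$
So $\det J=\mu(0)^2>0$ and, up to a positive factor,
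$$\mathcal E=\int_0^s\frac{w\,dw}{\mu(w)}+\int_0^t\frac{w\,dw}{\mu(w)} .$$
Since $\mu(s)=O(1-|s|)$, the energy tends to infinity at the boundary. Its sublevel sets are therefore centre discs, and they exhaust $\Pi^\circ$.

Put $\psi(s)=s\nu(s)/\mu(s)$. Along the ODE,
$$(1-\beta)\phi=-\big(\psi(s)-\psi(t)\big)\frac{d}{d\tau}(st).$$
Integrating by parts around an orbit gives
$$(1-\beta)\oint\phi\,d\tau=\oint\big[s\psi'(s)\,\mu(s)\,t^2+t\psi'(t)\,\mu(t)\,s^2\big]\,d\tau .$$
A direct calculation gives $\psi=sz/(1-sz)$, where
$$z=\frac{q^{\alpha-1}-\bar q^{\alpha-1}}{q^{\alpha-1}+\bar q^{\alpha-1}}=\tanh\big((\alpha-1)\operatorname{artanh}s\big).$$
For $\alpha>1$, it follows that $s\psi'(s)>0$ whenever $s\ne0$. Hence $\mathcal M>0$ at every level, and parts (a) and (b) of Theorem 3 apply. ∎

For $\alpha=3/2$ with on-policy feedback, this is ON-SGSP with the sign chosen as in Remark 1. Each agent uses only its own action and its own realized reward.

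**Remark 2 (The ODE does not determine the damping).** Consider any single-state $2\times2$ game with expected rewards $\bar r^i(s,t)$ and a fully mixed NE $(s^*,t^*)$. The same calculation gives
$$(1-\beta)\operatorname{tr}(LJ)=-\nu(s^*)\mu(t^*)\,\partial_t\bar r^1\,\partial_{st}\bar r^2-\nu(t^*)\mu(s^*)\,\partial_s\bar r^2\,\partial_{st}\bar r^1 .$$
Adding a multiple of $a^2$ to $r^1$ changes neither the best responses nor the limiting ODE. Yet if $\alpha\ne1$, $s^*\ne0$ and $\det J>0$, it can give this trace either sign. In particular, the square-root actor can learn a mixed NE even in a single-state game.

## 9 Conclusions

For the actor-critic recursions (1)–(2), the series $\sum b_n^2/c_n$ separates the schedules that can learn a fully mixed equilibrium from those that cannot. When it converges, the algorithm inherits the volume obstruction of its ODE in every game. When it diverges, the error of the critic still tends to zero, but its accumulated effect can carry the policy to equilibrium.

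We have not settled the following questions.

1. Theorem 2 uses samples whose law does not depend on the policy. For on-policy feedback, we prove only the planar statement in Theorem 3(b). We also do not treat asynchronous updates along a single multi-state trajectory.
2. For $\alpha\ge1$, unused actions need not die out in finite time, so Theorem 2(b) does not cover partially mixed equilibria.
3. Theorem 3 is planar, which suffices to make the threshold sharp. It remains to determine which equilibria of larger games are learnable when the series diverges.

## References

- V. S. Borkar (1997). Stochastic approximation with two time scales. *Systems & Control Letters* 29.
- M. Bowling and M. Veloso (2002). Multiagent learning using a variable learning rate. *Artificial Intelligence* 136.
- T. T. Doan (2020). Nonlinear two-time-scale stochastic approximation: convergence and finite-time performance. arXiv:2011.01868.
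- U. Doraszelski and J. F. Escobar (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification. *Theoretical Economics* 5.
- I. Eshel and E. Akin (1983). Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology* 18.
- A. M. Fink (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28.
- L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras (2020). No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514.
- Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang and F. Fu (2026). Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142.
- A. Giannou, E.-V. Vlatakis-Gkaragkounis and P. Mertikopoulos (2021). Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. *COLT*.
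- A. Giannou, K. Lotidis, P. Mertikopoulos and E.-V. Vlatakis-Gkaragkounis (2022). On the convergence of policy gradient methods to Nash equilibria in general stochastic games. arXiv:2210.08857.
- H. J. Kushner and G. G. Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- J. Pérolat, B. Piot and O. Pietquin (2018). Actor-critic fictitious play in simultaneous move multistage games. *AISTATS*.
- L. S. Pontryagin (1934). On dynamical systems close to Hamiltonian ones. *Zh. Eksp. Teor. Fiz.* 4.
- H. L. Prasad, Prashanth L. A. and S. Bhatnagar (2014). Actor-critic algorithms for learning Nash equilibria in $N$-player general-sum games. arXiv:1401.2086.
- J. S. Shamma and G. Arslan (2005). Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control* 50.
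- L. S. Shapley (1953). Stochastic games. *Proceedings of the National Academy of Sciences* 39.
- S. A. Toonsi and J. S. Shamma (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. arXiv:2304.04282.
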